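# A SHORT CONVERGENCE PROOF FOR PROJECTED BELIEF PROPAGATION

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Message passing on graphs is a standard approach to approximate inference, and Sum-Product Belief Propagation (BP) is its best known instance [1]. Its messages are costly to compute and to transmit when the variables take many values, and several variants aim to lower this cost. Residual BP [2] gives priority to the messages that would change the most. Stochastic BP [3] replaces full updates with cheap randomized ones. Projected BP, introduced by Bean [4], refreshes only selected entries of each message. Partial updates of this kind also appear in distributed optimization as biased or contractive compression, where the iteration under study is a gradient method [5, 6].

The principal convergence result of [4] is its Theorem 1.4.10. Suppose that Sum-Product reduces the Euclidean distance to a fixed point by a factor $\alpha<1$, and that Projected BP omits a part of each update whose relative size is at most $\beta<\frac{1-\alpha^2}{1+\alpha^2}$. The theorem says that Projected BP then reduces the distance by the factor $\alpha\sqrt{1-\beta^2}+\beta<1$.

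The only earlier proof that we know is the one in [4]. It formulates a worst-case maximization, argues that the maximizer is planar and lies on the boundary of the constraints, and parametrizes the planar configuration by three angles. The objective is then simplified by a long trigonometric calculation, which is not displayed there, and maximized. A derivative estimate finally shows that the maximum is below 1.

We prove the same theorem, with the same factor and the same range of $\beta$, without the maximization, the reduction to the plane, or the calculation. The idea is that the fixed point, the current state, the full update, and the partial update are four points, and Ptolemy's inequality for these points gives the factor directly. Ptolemy's inequality is classical [7, 8], as is its derivation by inversion (see [9], and [8, Section 2] for a variant). We include that derivation, so the argument depends on no cited result. From [4] we keep two elementary observations: the errors on separate edges add in squares, and the partial update lies on the sphere whose diameter joins the current state to the full update. The angle $\tan^{-1}\alpha$ also appears there, in the statement of the range of $\beta$.

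In Section 2, we fix notation for Sum-Product. In Section 3, we describe Projected BP, prove the theorem, and show that the underlying one-step bound is attained. Section 4 contains closing remarks.

## 2 Basics of Sum-Product Message Passing

Consider a finite factor graph with edge set $\mathcal E$. Each variable node $v$ carries a variable $X_v$ with $D$ possible values, and each function node $k$ carries a positive kernel $\psi_k$ that depends on the neighboring variables. We write $\mathcal N_v$ and $\mathcal N_k$ for the neighborhoods.

The state $x\in\mathbb R^n$, with $n=D|\mathcal E|$, lists all of the variable to function messages $x_{v\to k}$. One parallel Sum-Product iteration $x\mapsto f(x)$ computes

$$
\theta_{k\to v}(X_v)=\sum_{X_w:\,w\in\mathcal N_k\setminus v}\psi_k\big((X_u)_{u\in\mathcal N_k}\big)\prod_{w\in\mathcal N_k\setminus v}x_{w\to k}(X_w),
$$

and then

$$
[f(x)]_{v\to k}(X_v)=\frac1Z\prod_{\ell\in\mathcal N_v\setminus k}\theta_{\ell\to v}(X_v),
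$$

where $Z$ normalizes the message and empty products equal 1.

We number the edges, and write $[x]_i$ for the message on edge $i$ and $[x]_{i,j}$ for its $j^{\text{th}}$ entry. All norms are Euclidean, and $\mathcal B(r,x^*)$ denotes the closed ball of radius $r$ about $x^*$.

## 3 Projected Belief Propagation

### 3.1 Algorithm Description

An iteration $x\mapsto g(x)$ of $\beta$-Projected BP chooses a set $\mathcal U_i$ of entries on each edge $i$ and updates only those entries:

$$
[g(x)]_{i,j}=\begin{cases}[f(x)]_{i,j}&\text{if }j\in\mathcal U_i,\\ [x]_{i,j}&\text{if }j\notin\mathcal U_i.\end{cases}\tag{1}
$$

Here $\mathcal U_i$ is a set of smallest size for which

$$
\big\|[g(x)-f(x)]_i\big\|\le\beta\,\big\|[x-f(x)]_i\big\|.\tag{2}
$$

Such a set exists, because updating all entries makes the left side zero. We will use only Equations (1) and (2), so ties may be broken in any way.

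### 3.2 Theoretical Convergence Properties

#### Conditions for Exponential Convergence

As in [4], we first treat a general iteration $f$ and afterward specialize to belief propagation. The hypothesis on $f$ is the same as the one used there.

**Assumption 3.1** (Exponential Convergence). There are $x^*\in\mathbb R^n$, $r>0$, and $\alpha\in[0,1)$ such that

$$
\|f(x)-x^*\|\le\alpha\|x-x^*\|\quad\text{for all }x\in\mathcal B(r,x^*).
$$

Our one tool is the triangle inequality, applied after an inversion.

**Lemma 3.2** (Ptolemy's Inequality). *For all $a,b,c\in\mathbb R^n$,*

$$
\|a\|\,\|b-c\|\le\|c\|\,\|a-b\|+\|b\|\,\|a-c\|.
$$

*Proof.* This is immediate if one of the vectors is zero. Otherwise, write $u'=u/\|u\|^2$. Expanding the square gives

$$
\|a'-b'\|^2=\frac{\|b\|^2-2\langle a,b\rangle+\|a\|^2}{\|a\|^2\|b\|^2}=\frac{\|a-b\|^2}{\|a\|^2\|b\|^2},
$$

and likewise for the other two pairs. Now multiply $\|b'-c'\|\le\|a'-b'\|+\|a'-c'\|$ by $\|a\|\|b\|\|c\|$. ∎

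The next statement is Lemma 1.4.9 of [4].

**Lemma 3.3.** *Assume each of the following:*

- *The iteration $f$ obeys Assumption 3.1.*
- *Every coordinate of $g(x)$ equals the corresponding coordinate of $x$ or of $f(x)$.*
- *For some $\beta\in\left[0,\frac{1-\alpha^2}{1+\alpha^2}\right)$, the bound $\|g(x)-f(x)\|\le\beta\|x-f(x)\|$ holds on $\mathcal B(r,x^*)$.*

*Then $\rho\triangleq\alpha\sqrt{1-\beta^2}+\beta$ is less than 1, and*

$$
\|g(x)-x^*\|\le\rho\,\|x-x^*\|\quad\text{for all }x\in\mathcal B(r,x^*).
$$

*Proof.* Fix $x$ in the ball, and abbreviate $f=f(x)$, $g=g(x)$, and $d=\|x-f\|$. The vectors $g-f$ and $x-g$ have disjoint supports and sum to $x-f$, so their squared norms sum to $d^2$. Hence

$$
\|g-f\|=d\sin\phi,\qquad\|x-g\|=d\cos\phi
$$

for some $\phi$ with $0\le\phi\le\omega\triangleq\sin^{-1}\beta$. If $d>0$, we apply Lemma 3.2 with $a=x^*-g$, $b=x-g$, $c=f-g$, and divide by $d$ to obtain

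$$
\|g-x^*\|\le\sin\phi\,\|x-x^*\|+\cos\phi\,\|f-x^*\|\le(\sin\phi+\alpha\cos\phi)\,\|x-x^*\|.\tag{3}
$$

If $d=0$, then $g=f$, and (3) holds with $\phi=0$.

Now let $\tau=\tan^{-1}\alpha\in[0,\frac\pi4)$. The condition on $\beta$ reads $\sin\omega<\cos2\tau$, that is, $\omega+\tau<\frac\pi2-\tau$. Since the sine is strictly increasing on $[0,\frac\pi2]$,

$$
\sin\phi+\alpha\cos\phi=\frac{\sin(\phi+\tau)}{\cos\tau}\le\underbrace{\frac{\sin(\omega+\tau)}{\cos\tau}}_{=\,\rho}<\frac{\sin(\frac\pi2-\tau)}{\cos\tau}=1.
$$

Together with (3), this proves both assertions. ∎

We can now deduce Theorem 1.4.10 of [4].

**Theorem 3.4.** *Assume each of the following:*

- *The Sum-Product iteration $f$ obeys Assumption 3.1.*
- *The iteration $g$ is $\beta$-Projected BP with Euclidean message norms and $\beta\in\left[0,\frac{1-\alpha^2}{1+\alpha^2}\right)$.*

*Then, for every $x\in\mathcal B(r,x^*)$,*

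$$
\|g(x)-x^*\|\le\left(\alpha\sqrt{1-\beta^2}+\beta\right)\|x-x^*\|,
$$

*and $\beta$-Projected BP converges exponentially to $x^*$ from every initial state in this ball.*

*Proof.* Equation (1) is the second hypothesis of Lemma 3.3. Squaring (2) and summing over the edges gives the third. The lemma yields the displayed bound, with factor $\rho<1$. In particular, $g$ maps the ball into itself, so the iterates $x^{t+1}=g(x^t)$ satisfy $\|x^t-x^*\|\le\rho^t\|x^0-x^*\|$. ∎

#### Sharpness of the One-Step Bound

The following example is not needed for the theorem. It confirms that nothing was lost by avoiding the worst-case maximization.

**Claim 3.5.** For every $\alpha$ and $\beta$ allowed in Lemma 3.3, the factor $\rho$ is attained by an iteration on $\mathbb R^2$.

*Proof.* Let $x^*=0$ and $f(x_1,x_2)=\alpha(-x_2,x_1)$, so that Assumption 3.1 holds with $r=1$. With $\omega$ and $\tau$ as above, take the unit vector $x=(\cos(\omega+\tau),\sin(\omega+\tau))$. Then

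$$
x-f(x)=\frac{(\cos\omega,\ \sin\omega)}{\cos\tau}.
$$

Let $g$ update only the first coordinate at this point, and let it agree with $f$ elsewhere. The relative error at $x$ is $\sin\omega=\beta$. The new state is $g(x)=\sin(\omega+\tau)\,(-\alpha,1)$, whose norm is $\sin(\omega+\tau)/\cos\tau=\rho$. ∎

This example concerns general iterations. We do not claim that it arises from a factor graph.

## 4 Conclusion

We have obtained the Euclidean convergence theorem for $\beta$-Projected BP from one right triangle and one application of Ptolemy's inequality. The argument also explains the form of the rate: in the worst case, $\beta$ and $\sqrt{1-\beta^2}$ are the relative lengths of the omitted and performed parts of the update.

The proof of Lemma 3.3 applies somewhat more widely. If each coordinate of $g$ merely lies between those of $x$ and $f$, then $\|g-f\|^2+\|x-g\|^2\le d^2$. Defining $\phi$ by $\|g-f\|=d\sin\phi$ then gives $\|x-g\|\le d\cos\phi$, which is all that (3) requires. The same factor therefore holds for any quantized step of the Zoom BP algorithm of [4] that satisfies (2). A natural next question is when the adaptive quantizer of that algorithm maintains this condition.
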